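# The Sample Complexity of Offline Preference-Based Reinforcement Learning with Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline preference-based reinforcement learning (PbRL) with general function approximation multiply a concentrability coefficient by the entropy of the reward class. For a given class, this product can be far from the number of comparisons actually needed. We replace both factors by one quantity, the *overlap coefficient*, which is computed from pairwise inner products of preference models. The reward class and the link are arbitrary, subject only to preference probabilities being bounded away from 0 and 1.

We first show that the overlap coefficient equals, up to constant factors, the instance-optimal sample complexity of safe policy learning at every confidence level that is polynomially small in the number of policies. The key step is a converse to the second-moment method, proved by reverse hypercontractivity. We then show that the minimax sample complexity of any guarantee, including competing with all covered targets, is polynomially equivalent to a uniform version of the coefficient. Neither exponent in this equivalence can be improved. Finally, robust planning over a suitable confidence set matches any learner at a cost that is at most quadratic.

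## 1 Introduction

In preference-based reinforcement learning, the learner sees which of two trajectories an annotator prefers and never sees a reward (Christiano et al., 2017). In the offline version the comparisons are collected in advance, so the learner can only hope to compete with policies about which they are informative.

Zhan et al. (2023) gave the first such guarantee for general reward classes. Their algorithm, FREEHAND, plans against the worst reward in a likelihood confidence set. It competes with a target policy to accuracy $\epsilon$ using

$$
O\!\left(\frac{\kappa^2 C_r^2\log(\mathcal N/\delta)}{\epsilon^2}\right) \tag{1}
$$

comparisons. Here $C_r$ is a concentrability coefficient evaluated at the true reward, $\mathcal N$ is a bracketing number, and $\kappa$ depends on the link. Their lower bounds use particular hard instances. They leave open how many comparisons a *given* reward class and data distribution require.

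General answers to such questions are known mainly for convex statistical models. Offline PbRL departs from convexity in three ways. The reward class may be nonconvex. A nonlinear link can turn a convex reward class into a nonconvex family of distributions. The set of covered targets may also depend on the unknown reward. We allow all three. Our contributions are as follows.

- We determine the instance-optimal sample complexity of safe offline PbRL up to constant factors, for every reward class (Theorem 1). The answer is the overlap coefficient. A bound of the form (1) results from keeping only the near-diagonal terms in its definition.
- We prove that the second-moment method is always tight, up to constant factors in the sample size, for testing one preference model against an arbitrary set of alternatives (Theorem 2).
- We characterize minimax learnability for every reward class and every guarantee. The sample complexity lies between the square root and the square of a uniform overlap coefficient (Theorem 3), and both exponents are sharp (Proposition 3).
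- We show that the two-step design of FREEHAND is universal. With a different confidence set, it attains any guarantee attainable from $N$ comparisons using $O(N^2)$ comparisons (Theorem 4).

The results are statistical, and we make no claim of computational efficiency.

## 2 Related Work

**Preference-based Reinforcement Learning.** Zhu et al. (2023) analyze pessimism for linear rewards, and Zhan et al. (2023) treat general classes. Jia et al. (2025) and Ren and Xie (2026) identify conditions under which trajectory feedback needs only state-action coverage. These works give sufficient conditions and worst-case lower bounds. Our bounds apply to each class separately.

**Complexity measures for offline learning.** Two-point bounds are tight for linear functionals of convex models (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Chen et al. (2024) give a polynomial characterization of decision making over convex classes, and Liu et al. (2026) develop an offline decision-estimation coefficient. The closest recent result is the decision-entropy modulus (arXiv:2612.44285). It characterizes convex offline bandits with $K$ actions up to $\log\log K$ factors and gives a lower bound without convexity. On its domain it is sharper than Theorem 3. Our upper and lower bounds both hold without convexity. Classical instance-optimal results are asymptotic as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019), a limit in which the complexity of the class disappears.

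**Hypothesis testing.** The exponential moment of an overlap is the standard second-moment lower bound (Ingster and Suslina, 2003; Addario-Berry et al., 2010). It is often improved by conditioning the prior (Perry et al., 2018). To our knowledge, the general converse in Theorem 2 is new. We use the reverse hypercontractive inequality of Mossel et al. (2013), which Liu et al. (2020) applied to information-theoretic converses. Theorem 3 is a quantitative relative of the consistency criterion of Le Cam and Schwartz (1960). Its confidence set descends from minimum-distance and polyhedral estimation (Yatracos, 1985; Juditsky and Nemirovski, 2018). The minimax argument in Theorem 4 follows one used for statistical queries (Feldman, 2017).

## 3 Preliminaries

**Markov decision processes.** We consider an episodic MDP with finite state and action spaces and known transitions. A reward $r$ maps whole trajectories to $[0,r_{\max}]$. The value of a possibly history-dependent policy $\pi$ is $J(\pi;r)=\mathbb E_{\tau\sim\pi}[r(\tau)]$. No constant below depends on the horizon or on the number of states or actions.

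**Offline Preference-based Reinforcement Learning.** The dataset $S=(z_i,o_i)_{i=1}^N$ is i.i.d. Each pair $z=(\tau^0,\tau^1)$ is drawn from a known distribution $\mu$ with support $\mathcal Z$. Under reward $r$, the label $o$ equals 1 with probability

$$
p_r(z)=\Phi\big(r(\tau^1)-r(\tau^0)\big).
$$

We write $P_r$ for the law of one observation and $\mathbb E_r$ for expectation over the dataset. We also write $\langle g,g'\rangle=\mathbb E_{z\sim\mu}[g(z)g'(z)]$, with norm $\|\cdot\|$.

**General function approximation.** The true reward $r^\star$ belongs to a known class $\mathcal G$, on which we make one assumption.

**Assumption 1 (Noisy preferences).** For some $\eta\in(0,1/2]$, we have $\eta\le p_r(z)\le1-\eta$ for all $r\in\mathcal G$ and $z\in\mathcal Z$.

For the Bradley–Terry–Luce (BTL) link, this holds with $1/\eta=1+e^{r_{\max}}$, which is of the order of $\kappa$.

**Learning objective.** Let $\Pi$ be a finite policy class. A *guarantee* assigns to each $r\in\mathcal G$ a set $\mathsf{Acc}(r)\subseteq\Pi$ of acceptable policies. We allow any assignment. The main examples are the following.

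- *Partial coverage.* A policy is acceptable if $J(\pi;r)\ge J(\pi';r)-\epsilon$ for all $\pi'\in\mathsf{Cov}(r)$. Here $\mathsf{Cov}(r)$ is any set of targets, such as those with $C_r\le C$ when $r$ is the truth.
- *Certified improvement.* A policy is acceptable if its gain $J(\pi;r)-\mathbb E_{\tau\sim\mu_{\rm ref}}[r(\tau)]$ over a reference distribution is at least a given level $v$.

Fix $\delta\in(0,1/3]$ and put $t=\log(1/\delta)$. A learner, possibly randomized, returns a policy or abstains. It is **$\delta$-safe** if, under every $r\in\mathcal G$, it returns an unacceptable policy with probability at most $\delta$. It is **$\delta$-correct** if it is $\delta$-safe and never abstains. We study two quantities:

- $N_\delta(r^\star)$ is the least $N$ for which some $\delta$-safe learner returns a policy with probability at least $1/2$ under $r^\star$.
- $N_\delta(\mathcal G)$ is the least $N$ for which a $\delta$-correct learner exists.

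Our converse results use the following condition.

**Assumption 2 (Confidence level).** $\log(1/\delta)\ge(4/\eta)\log(2|\Pi|)$.

This condition does not involve the size of $\mathcal G$. Some condition of this kind is needed: if each reward rules out only one policy, a uniform guess is $1/|\Pi|$-correct without data.

## 4 Instance-Optimal Sample Complexity

Our complexity measure is defined for any set of differences between preference models. Throughout, a *prior* is a finitely supported probability distribution.

**Definition 1 (Overlap coefficient).** For $\mathcal F\subseteq[-1,1]^{\mathcal Z}$, let

$$
\mathcal E_{\mathcal F}(n)=\inf_\nu\ \log\mathbb E_{g,g'\sim\nu}\,e^{n\langle g,g'\rangle},
\qquad
n_\delta(\mathcal F)=\inf\{n\ge0:\mathcal E_{\mathcal F}(n)\ge\log(1/\delta)\},
$$

where $\nu$ ranges over priors on $\mathcal F$ and $g,g'$ are independent. We use $\inf\emptyset=\infty$, so $n_\delta(\emptyset)=0$. At an instance $r^\star$, set

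$$
\mathcal F(r^\star,\pi)=\{p_r-p_{r^\star}:r\in\mathcal G,\ \pi\notin\mathsf{Acc}(r)\},
\qquad
n_\delta(r^\star)=\min_{\pi\in\Pi}n_\delta(\mathcal F(r^\star,\pi)).
$$

The set $\mathcal F(r^\star,\pi)$ describes the rewards that must be ruled out before $\pi$ can be returned. The coefficient is large if one of these differences is short, which is poor coverage. It is also large if very many of them are nearly orthogonal. For finite $\mathcal F$, computing $\mathcal E_{\mathcal F}(n)$ is a convex quadratic program.

### 4.1 Algorithm

Algorithm 1 is safe over all of $\mathcal G$ and directs its statistical power at a weighted list of candidate rewards.

> **Algorithm 1: Safe policy selection**
>
> **Input:** dataset $S$, confidence $\delta$, candidates $r_j\in\mathcal G$ with weights $w_j>0$ and $\sum_jw_j\le1$.
>
> 1. **Planning:** choose $\pi_j$ to minimize $n_{\delta w_j}(\mathcal F(r_j,\pi))$. Discard $j$ if $N<128\,n_{\delta w_j}(r_j)/\eta$.
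> 2. **Test construction:** choose a function $\psi_j$ from datasets to $[0,1]$ that minimizes $\mathbb E_{r_j}[1-\psi]+\sup_{r:\,\pi_j\notin\mathsf{Acc}(r)}\mathbb E_r[\psi]$. An empty supremum is 0.
> 3. **Selection:** accept each remaining $j$ with probability $\psi_j(S)$. Return $\pi_j$ for the first accepted $j$, or abstain if there is none.

### 4.2 Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $\delta$-safe. Under $r_j$, it returns a policy with probability at least $1-\delta$ whenever $N\ge128\,n_{\delta w_j}(r_j)/\eta$. If Assumption 2 also holds, then for every class $\mathcal G$, every guarantee and every $r^\star\in\mathcal G$,*

$$
\frac{\eta^2}{32}\,n_\delta(r^\star)\ \le\ N_\delta(r^\star)\ \le\ \left\lceil\frac{128}{\eta}\,n_\delta(r^\star)\right\rceil .
$$

There is no covering number, logarithmic loss or burn-in term. The upper bound is attained by a learner whose only candidate is $r^\star$. Serving several candidates replaces $\delta$ by $\delta w_j$. Section 5 treats learners that must succeed at every instance.

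Theorem 1 follows from a result on testing.

**Theorem 2 (The second-moment method is tight).** *Suppose Assumption 1 holds. Let $\mathcal A\subseteq\mathcal G$ be nonempty and let $\mathcal F=\{p_r-p_{r^\star}:r\in\mathcal A\}$.*

*(i) Some test $\psi$ with values in $[0,1]$ satisfies*

$$
\mathbb E_{r^\star}[1-\psi]+\sup_{r\in\mathcal A}\mathbb E_r[\psi]\le2\exp\!\big(-\tfrac14\mathcal E_{\mathcal F}(\eta N/16)\big).
$$

*(ii) Every such test satisfies*

$$
\sup_{r\in\mathcal A}\mathbb E_r[\psi]\ge\Big(\mathbb E_{r^\star}[\psi]\,e^{-\mathcal E_{\mathcal F}(8N/\eta)}\Big)^{2/\eta}.
$$

Part (i) is the main step. A large second moment does not by itself give a test, since it may be caused by rare datasets. We show that whenever a prior is hard to detect, some restriction of that prior has a small second moment at a constant fraction of the sample size.

The idea is to superimpose a weak copy of one alternative on data from another. If their overlap is $\gamma$, the product of their likelihood ratios gains a factor $e^{\Omega(\eta N\gamma)}$. Reverse hypercontractivity shows that enough of this gain occurs on datasets where the mixture likelihood ratio is bounded. Large overlaps must therefore be exponentially rare. The proof is in Appendix B.

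### 4.3 Discussion of the Overlap Coefficient

The familiar bounds are two elementary estimates of the coefficient.

**Proposition 1.** *Let $\omega=\inf_{g\in\mathcal F}\|g\|>0$, and suppose that $\mathcal F$ is covered by $\mathcal N$ sets of diameter at most $\omega$. Then*

$$
\frac{\log(1/\delta)}{\omega^2}\le n_\delta(\mathcal F)\le\frac{2\log(\mathcal N/\delta)}{\omega^2}.
$$

**Comparison with Zhan et al. (2023).** Consider certifying the gain of a target $\pi_{\rm tar}$ to within $\epsilon$ of its true value. Their coefficient $C_r$ is the largest ratio between the amount by which a reward understates this gain and the $L_2(\mu)$ error of its reward differences. With $\kappa=1/\inf_{|x|\le r_{\max}}\Phi'(x)$, every element of $\mathcal F(r^\star,\pi_{\rm tar})$ has norm at least $\epsilon/(\kappa C_r)$. The upper estimate in Proposition 1 is then of the form (1). The lower estimate is the two-point bound.

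Both estimates can be polynomially loose, even for a convex class with perfect coverage.

**Proposition 2.** *Let the reference produce one trajectory with known reward $1/2$. Let the target produce a uniform draw from $d$ other trajectories, where $4$ divides $d$ and $\mathcal G$ allows arbitrary rewards in $[0,1]$ on them. The data compare the reference with the target under the BTL link. Let $r^\star$ equal $1/4$ on half of the $d$ trajectories and $1$ on the rest, so that the gain is $1/8$. Take $\Pi=\{\pi_{\rm tar}\}$ and $v=1/8-\epsilon$. For fixed $\delta$ and all $\epsilon$ below an absolute constant,*

$$
n_\delta(r^\star)=\Theta\big(1/\epsilon^2+\sqrt d/\epsilon\big).
$$

Here $C_r=1$. The two-point bound gives $1/\epsilon^2$, and (1) gives $\widetilde O(d/\epsilon^2)$. With numerical rewards, a sample mean would need only $O(1/\epsilon^2)$ observations. The extra term comes from the curvature of the link, as in the estimation of quadratic functionals (Bickel and Ritov, 1988).

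## 5 Minimax Sample Complexity

We now require one learner to succeed on all of $\mathcal G$. The relevant coefficient pools the differences over all instances.

**Definition 2 (Uniform overlap coefficient).** For a map $\sigma:\mathcal G\to\Pi$, let $\mathcal F_\sigma=\bigcup_{r'\in\mathcal G}\mathcal F(r',\sigma(r'))$. Set $n_\delta(\mathcal G)=\inf_\sigma n_\delta(\mathcal F_\sigma)$.

### 5.1 Algorithm

Algorithm 2 has the same two steps as FREEHAND. It replaces the likelihood by a soft maximum of residuals.

> **Algorithm 2: Robust planning with residual tests**
>
> **Input:** dataset $S$, a distribution $q$ on functions $w:\mathcal Z\to[-1,1]$, parameters $\lambda,\zeta$.
>
> 1. **Confidence set construction:** with $\widehat e_r(w)=\frac1N\sum_iw(z_i)o_i-\langle w,p_r\rangle$, let
> $$\mathcal R=\big\{r\in\mathcal G:\ \mathbb E_{w\sim q}\cosh\big(2\lambda\,\widehat e_r(w)\big)\le e^\zeta\big\}.$$
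> 2. **Robust planning:** return a policy that is acceptable for every $r\in\mathcal R$, or an arbitrary policy if there is none.

Under partial coverage, Step 2 can be carried out by maximizing $\inf_{r\in\mathcal R}\{J(\pi;r)-\sup_{\pi'\in\mathsf{Cov}(r)}J(\pi';r)\}$.

### 5.2 Analysis

**Theorem 3.** *Under Assumptions 1 and 2, for every class and every guarantee,*

$$
c_\eta\sqrt{t\,n_\delta(\mathcal G)}\ \le\ N_\delta(\mathcal G)\ \le\ 1+\frac{18\,n_\delta(\mathcal G)^2}{t},
$$

*where $c_\eta>0$ depends only on $\eta$. The upper bound is attained by Algorithm 2 and needs neither assumption.*

For fixed $\eta$, a family of offline PbRL problems therefore has polynomial sample complexity at these confidence levels if and only if its uniform overlap coefficient is polynomial. We have not optimized $c_\eta$, which is exponentially small in $1/\eta$ in our proof.

A better choice of $q$ gives a direct comparison with the best learner.

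**Theorem 4.** *Under Assumptions 1 and 2, if $N_\delta(\mathcal G)<\infty$, then some choice of $(q,\lambda,\zeta)$ makes Algorithm 2 $\delta$-correct with $O_\eta\big(N_\delta(\mathcal G)^2/t\big)$ comparisons.*

Neither exponent in Theorem 3 can be improved.

**Proposition 3.** *Fix $\delta$. Among BTL problems with $r_{\max}=1$ and two policies, the following hold.*

*(a) For every $k$, there is a problem with $n_\delta(\mathcal G)\ge k^2$ and $N_\delta(\mathcal G)=O(k)$.*

*(b) For every $k\ge2$ and every $d$, there is a problem with $n_\delta(\mathcal G)=O_k(\sqrt d)$ and $N_\delta(\mathcal G)=\Omega(d^{1-1/k})$.*

Since $n_\delta(r^\star)\le n_\delta(\mathcal G)$, part (b) also shows that one learner cannot in general attain $N_\delta(r^\star)$ at all instances at once.

## 6 Action-Based Comparison

The proofs use $r$ only through $p_r$ and $\mathsf{Acc}(r)$. The class $\mathcal G$ can therefore index any family of binary feedback models with a known query distribution.

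In particular, let $\mathcal G$ be any class of MDPs with unknown per-step rewards and unknown transitions. Draw queries $z=(h,s,a^0,a^1)$ i.i.d. from $\mu$. Let the preference probability be $\Phi(Q_h^\star(s,a^1)-Q_h^\star(s,a^0))$, as in Zhu et al. (2023) and Zhan et al. (2023). Theorems 1–4 hold verbatim, with no margin condition. In either feedback model, an unknown link can be included in the index in the same way.

## 7 Conclusions

For arbitrary reward classes, pairwise overlaps determine the instance-optimal sample complexity of offline PbRL up to constants, and the minimax sample complexity up to sharp polynomial factors. The results assume a known query distribution and bounded preference probabilities, and the converses require Assumption 2. We do not cover trajectory data whose distribution depends on unknown transitions. A near-linear minimax characterization also remains open, and Proposition 3 shows that it would need a different coefficient.

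## A Auxiliary Lemmas

**Lemma 1.** *Let $g,g'$ be independent draws from a prior, and let $u:\mathcal Z\to[0,\infty)$.*

*(a) Every moment $\mathbb E\langle g,ug'\rangle^k$ is nonnegative and nondecreasing in $u$. Hence $\mathbb E e^{\langle g,ug'\rangle}$ is nondecreasing in $u$.*

*(b) For $c\ge1$, we have $\mathcal E_{\mathcal F}(cn)\ge c\,\mathcal E_{\mathcal F}(n)\ge0$. If $n_\delta(\mathcal F)<\infty$, then $\mathcal E_{\mathcal F}(n_\delta(\mathcal F))\ge t$.*

*Proof.* Part (a) follows from

$$
\mathbb E\langle g,ug'\rangle^k=\sum_{z_1,\dots,z_k}\ \prod_i\mu(z_i)u(z_i)\,\Big(\mathbb E\prod_ig(z_i)\Big)^2 .
$$

The first claim in (b) follows from Jensen's inequality and (a). For the second, fix a prior. Its log-moment generating function is continuous and is at least $t$ at every $n>n_\delta(\mathcal F)$. ∎

We use the following result of Mossel et al. (2013). On a finite product probability space, let $T_\beta$ be the operator that independently resamples each coordinate with probability $\beta$. Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$. For positive $f$ and nonzero exponents $p'<p<1$,

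$$
\|T_\beta f\|_{p'}\ge\|f\|_p\qquad\text{whenever}\qquad1-\beta\le\frac{1-p}{1-p'}. \tag{2}
$$

**Lemma 2.** *Let $(X_i,Y_i)_{i\le N}$ be i.i.d. finite-valued pairs whose joint law is at least $\beta\in(0,1)$ times the product of its marginals. For nonnegative $f$ and $\phi$,*

$$
\mathbb E[f(X)\phi(Y)]\ge\|f(X)\|_{\beta/2}\,\|\phi(Y)\|_{\beta/2}.
$$

*Proof.* Write the joint law as $\beta$ times the product law plus $1-\beta$ times another coupling of the same marginals. We can generate $(X,Y')$ from that coupling and obtain $Y$ by resampling each coordinate of $Y'$ with probability $\beta$.

Let $f'(Y')=\mathbb E[f(X)\mid Y']$, $s=\beta/2$ and $s'=-s/(1-s)$. Then $(1-s)/(1-s')=(1-s)^2\ge1-\beta$. For positive functions, the reverse Hölder inequality, (2) and Jensen's inequality give

$$
\mathbb E[f(X)\phi(Y)]=\mathbb E[(T_\beta f')\phi]\ge\|T_\beta f'\|_{s'}\|\phi\|_s\ge\|f'\|_s\|\phi\|_s\ge\|f\|_s\|\phi\|_s .
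$$

The nonnegative case follows by continuity. ∎

We will also use that $\|f\|_s\ge(\mathbb Ef)^{1/s}$ when $0\le f\le1$ and $0<s<1$.

## B Proof of Theorem 2

Write $P_\star=P_{r^\star}$ and $\mathbb E_\star=\mathbb E_{r^\star}$. Let $\ell_r=dP_r/dP_\star$, which lies in $[\eta,1/\eta]$. For a dataset $(x_1,\dots,x_N)$, let $L_r=\prod_i\ell_r(x_i)$. Define

$$
c(r,r')=\int\ell_r\ell_{r'}\,dP_\star-1
=\mathbb E_\mu\!\left[\frac{(p_r-p_{r^\star})(p_{r'}-p_{r^\star})}{p_{r^\star}(1-p_{r^\star})}\right]. \tag{3}
$$

We have $c(r,r')\le1/\eta$, and the weight $1/(p_{r^\star}(1-p_{r^\star}))$ lies in $[4,2/\eta]$.

### B.1 Proof of part (i)

**Step 1: Reduction to a prior.** The tests form a compact convex set. By the minimax theorem, the optimal total error is the supremum, over priors $\nu$ on $\mathcal A$, of

$$
\alpha=\mathbb E_\star\min\{1,L\},\qquad L=\sum_r\nu(r)L_r .
$$

Fix $\nu$ and put $\phi=\min\{1,1/L\}$. Then $\phi L\le1$ and $\alpha=\sum_r\nu(r)\mathbb E_r[\phi]>0$. The set

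$$
G=\{r\in\operatorname{supp}\nu:\mathbb E_r[\phi]\ge\alpha/2\}
$$

therefore has $\nu(G)\ge\alpha/2$. Let $\nu_G$ be $\nu$ conditioned on $G$. For $0\le\gamma\le1/\eta$, we will bound

$$
\theta(\gamma)=\mathbb P_{r,r'\sim\nu_G}\big(c(r,r')\ge\gamma\big).
$$

**Step 2: Superimposing two alternatives.** Let $\rho=\eta/2$ and $W_{r'}=\prod_i(1-\rho+\rho\ell_{r'}(x_i))$. This function is nonnegative and has mean 1 under $P_\star^{\otimes N}$. Since $\phi L\le1$,

$$
\sum_{r,r'}\nu(r)\nu(r')\,\mathbb E_r[\phi W_{r'}]=\sum_{r'}\nu(r')\,\mathbb E_\star[\phi LW_{r'}]\le1. \tag{4}
$$

Define a Markov kernel $K_r$ on single observations. Given $x$, it keeps $x$ with probability $\rho\ell_r(x)\le1/2$, and otherwise outputs a fresh draw from $P_r$. It maps $P_\star$ to $P_r$.

If the input has law $P_{r'}$, the kept part has measure $\rho\ell_{r'}P_r$ and total mass $\rho(1+c(r,r'))$. The output law $P_{r'}K_r$ therefore has density

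$$
D=1-\rho+\rho\ell_{r'}-\rho\,c(r,r')
$$

with respect to $P_r$. When $c(r,r')\ge\gamma\ge0$, we have $0\le D\le2$, and so

$$
1-\rho+\rho\ell_{r'}\ge D+\rho\gamma\ge(1+\rho\gamma/2)D .
$$

Multiplying over the observations gives, for every such pair,

$$
\mathbb E_r[\phi W_{r'}]\ge(1+\rho\gamma/2)^N\int\phi\ d(P_{r'}K_r)^{\otimes N}. \tag{5}
$$

**Step 3: Reverse hypercontractivity.** Fix $r\in G$, and define

$$
U_r=\{r'\in G:c(r,r')\ge\gamma\},\qquad f=\phi\sum_{r'\in U_r}\nu(r')L_{r'} .
$$

We have $0\le f\le\phi L\le1$. The definition of $G$ gives $\mathbb E_\star f\ge\nu(U_r)\alpha/2$.

Draw $X\sim P_\star^{\otimes N}$ and obtain $Y$ by applying $K_r$ to each coordinate. Then $Y\sim P_r^{\otimes N}$, and the law of each pair $(X_i,Y_i)$ is at least $\frac12P_\star\otimes P_r$. Lemma 2 with $\beta=1/2$ yields

$$
\begin{aligned}
\sum_{r'\in U_r}\nu(r')\int\phi\ d(P_{r'}K_r)^{\otimes N}
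&=\mathbb E\Big[\sum_{r'\in U_r}\nu(r')L_{r'}(X)\,\phi(Y)\Big]\\
&\ge\mathbb E[f(X)\phi(Y)]\\
&\ge(\mathbb E_\star f)^4(\mathbb E_r\phi)^4\ \ge\ \nu(U_r)^4(\alpha/2)^8 .
\end{aligned} \tag{6}
$$

**Step 4: Exponential tails for the overlap.** By Jensen's inequality,

$$
\sum_{r\in G}\nu(r)\nu(U_r)^4\ge\nu(G)^5\theta(\gamma)^4 .
$$

Keep only the terms of (4) with $r\in G$ and $r'\in U_r$, and apply (5) and (6). This gives

$$
(1+\rho\gamma/2)^N(\alpha/2)^{13}\theta(\gamma)^4\le1 .
$$

Since $\rho\gamma/2=\eta\gamma/4\le1/4$ and $\log(1+x)\ge x/2$ on $[0,1]$, we obtain

$$
\theta(\gamma)\le(2/\alpha)^{13/4}e^{-\eta N\gamma/32}.
$$

This also holds for $\gamma>1/\eta$, where $\theta$ vanishes. With $n=\eta N/64$, integrating the tail and using $\alpha\le1$ gives

$$
\mathbb E_{r,r'\sim\nu_G}e^{nc(r,r')}\le1+\int_0^\infty ne^{n\gamma}\theta(\gamma)\,d\gamma\le1+(2/\alpha)^{13/4}\le(2/\alpha)^4 .
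$$

By (3) and Lemma 1(a), the left side is at least $\exp(\mathcal E_{\mathcal F}(4n))$. Hence $\alpha\le2\exp(-\frac14\mathcal E_{\mathcal F}(\eta N/16))$ for every $\nu$. ∎

### B.2 Proof of part (ii)

Fix a prior $\nu$ on $\mathcal A$, with mixture likelihood ratio $L$, and let

$$
\widetilde L=\sum_r\nu(r)\prod_i\frac{\ell_r(x_i)-\eta}{1-\eta}.
$$

Under $P_\star^{\otimes N}$, we have $\widetilde L\ge0$, $\mathbb E_\star\widetilde L=1$ and $T_\eta\widetilde L=L$. Moreover,

$$
V:=\mathbb E_\star\widetilde L^2=\mathbb E_{r,r'\sim\nu}\Big(1+\frac{c(r,r')}{(1-\eta)^2}\Big)^N
\le\mathbb E_{r,r'\sim\nu}\,e^{(8N/\eta)\langle p_r-p_{r^\star},\,p_{r'}-p_{r^\star}\rangle}.
$$

The base of the power is nonnegative, so the inequality follows from $1+x\le e^x$, (3) and Lemma 1(a).

Let $s=\eta/2$. Hölder's inequality gives $1\le(\mathbb E_\star\widetilde L^s)^{1/(2-s)}V^{(1-s)/(2-s)}$. Since $V\ge1$, it follows that $\mathbb E_\star\widetilde L^s\ge1/V$. Lemma 2 with $\beta=\eta$ now gives

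$$
\sup_{r\in\mathcal A}\mathbb E_r[\psi]\ge\mathbb E_\star[\psi\,T_\eta\widetilde L]\ge\|\psi\|_s\|\widetilde L\|_s\ge(\mathbb E_\star[\psi]/V)^{2/\eta}.
$$

Optimizing over $\nu$ completes the proof. ∎

## C Proof of Theorem 1

**Step 1: Upper bound.** Let $j$ be a retained candidate and put $\mathcal F=\mathcal F(r_j,\pi_j)$. If $\mathcal F$ is empty, the optimal test has zero error. Otherwise Lemma 1(b) gives

$$
\mathcal E_{\mathcal F}(\eta N/16)\ge8\log(1/(\delta w_j)).
$$

By Theorem 2(i), the total error of $\psi_j$ is at most $2(\delta w_j)^2\le\delta w_j$.

Under any reward, a union bound shows that a candidate with an unacceptable policy is accepted with probability at most $\delta$. Under $r_j$, candidate $j$ is accepted with probability at least $1-\delta$. Using $r^\star$ as the only candidate, with weight 1, gives the upper bound on $N_\delta(r^\star)$.

**Step 2: Lower bound.** Suppose a $\delta$-safe learner returns a policy with probability at least $1/2$ under $r^\star$. Some policy $\pi$ is then returned with probability at least $1/(2|\Pi|)$. Let $\mathcal F=\mathcal F(r^\star,\pi)$. If it is empty, then $n_\delta(r^\star)=0$.

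Otherwise, apply Theorem 2(ii) with $\psi(S)$ equal to the probability of returning $\pi$ on $S$. Safety gives

$$
t\le\frac2\eta\Big(\log(2|\Pi|)+\mathcal E_{\mathcal F}(8N/\eta)\Big).
$$

By Assumption 2, $\mathcal E_{\mathcal F}(8N/\eta)\ge\eta t/4$. Lemma 1(b) then gives $\mathcal E_{\mathcal F}(32N/\eta^2)\ge t$. Hence $n_\delta(r^\star)\le32N/\eta^2$. ∎

## D Proofs of Theorems 3 and 4

If $\mathcal F_\sigma$ is empty for some $\sigma$, then one policy is acceptable for every reward and no data are needed. We assume from now on that this is not the case.

### D.1 Guarantee of the confidence set

**Lemma 3.** *Let $u\ge t$, and suppose that:*

*(a) $\mathbb E_{w\sim q}e^{\lambda\langle w,g\rangle}\ge e^{3u}$ for every $g\in\mathcal F_\sigma$;*

*(b) $\mathbb E_r\cosh(2\lambda\widehat e_r(w))\le e^u$ for every $r\in\mathcal G$ and every $w$ in the support of $q$.*

*Then Algorithm 2 with $\zeta=2u$ is $\delta$-correct.*

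*Proof.* By (b) and Markov's inequality, $r^\star\in\mathcal R$ with probability at least $1-\delta$. On this event, take any $r\in\mathcal R$. We have $\langle w,p_r-p_{r^\star}\rangle=\widehat e_{r^\star}(w)-\widehat e_r(w)$. Since $e^{x-y}\le\cosh(2x)+\cosh(2y)$,

$$
\mathbb E_{w\sim q}e^{\lambda\langle w,p_r-p_{r^\star}\rangle}\le2e^{2u}<e^{3u}.
$$

By (a), $p_r-p_{r^\star}\notin\mathcal F_\sigma$, so $\sigma(r^\star)\in\mathsf{Acc}(r)$. Thus some policy is acceptable throughout $\mathcal R$, and any such policy is acceptable for $r^\star$. ∎

**Upper bound in Theorem 3.** Take an integer $N>18n_\delta(\mathcal G)^2/t$, and choose $\sigma$ with $N\ge18n_\delta(\mathcal F_\sigma)^2/t$. Put $\lambda=3n_\delta(\mathcal F_\sigma)$.

Let $q$ minimize $\mathbb E_{w,w'\sim q}e^{\lambda\langle w,w'\rangle}$ over probability measures on the compact closure of $\mathcal F_\sigma$. By continuity, the minimum equals $\exp(\mathcal E_{\mathcal F_\sigma}(\lambda))$, which is at least $e^{3t}$ by Lemma 1(b). Moving a small amount of mass to $g\in\mathcal F_\sigma$ cannot decrease the objective. Therefore

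$$
\mathbb E_{w\sim q}e^{\lambda\langle w,g\rangle}\ge\mathbb E_{w,w'\sim q}e^{\lambda\langle w,w'\rangle}\ge e^{3t}.
$$

Hoeffding's lemma gives $\mathbb E_r\cosh(2\lambda\widehat e_r(w))\le e^{2\lambda^2/N}\le e^t$. Lemma 3 applies with $u=t$. ∎

### D.2 Consequences of a correct learner

**Lemma 4.** *Under Assumptions 1 and 2, suppose a learner is $\delta$-correct with $N$ comparisons. Let $\sigma(r)$ be its most likely output under $r$, and set*

$$
B=|\Pi|(2/\eta)^N,\qquad\gamma=\frac{t}{3\eta\cosh(2/\eta)\,N}.
$$

*Then $t\le2N\log(1/\eta)$. Moreover, for every prior $\nu$ on $\mathcal F_\sigma$, there is a prior $\nu'\le B\nu$ with $\|\mathbb E_{g\sim\nu'}g\|^2\ge\gamma$.*

*Proof.* **Step 1: Interpolation.** Represent each $g$ in the support as $p_r-p_{r'}$ with $\sigma(r')\notin\mathsf{Acc}(r)$. Condition $\nu$ on the most likely value $\pi$ of $\sigma(r')$. This gives a prior $\nu_0\le|\Pi|\nu$.

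Let $\psi(S)$ be the probability that the learner returns $\pi$. For $s\in[0,1]$, draw $g\sim\nu_0$ and generate a dataset with preference probabilities $p^s=p_{r'}+sg$. Let $F(s)$ be the expectation of $\psi$, and let $y(s)=\log(1/F(s))$. Then

$$
y(0)\le\log|\Pi|\le t/8,\qquad y(1)\ge t .
$$

Assumption 1 gives $F(s)\ge\eta^NF(0)>0$. Taking $s=1$ proves the first claim.

**Step 2: A formula for the derivative.** Let $\widetilde p^s=(p^s-\eta/2)/(1-\eta)$, which lies in $[\eta/2,1-\eta/2]$. We can generate the dataset $X$ as follows.

1. Draw a dataset $\widetilde S$ of size $N$ using $\widetilde p^s$.
2. Independently, for each $i$, draw $z_i\sim\mu$, a fair bit $o_i$, and $\xi_i\sim\mathrm{Bern}(\eta)$.
3. Set $X_i=(z_i,o_i)$ if $\xi_i=1$, and $X_i=\widetilde S_i$ otherwise.

The derivative in $s$ of the law of one observation is $\mu(z)(2o-1)g(z)$. The product rule therefore gives

$$
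F'(s)=\mathbb E\Big[\psi(X)\sum_i\frac{2\xi_i}{\eta}(2o_i-1)g(z_i)\Big].
$$

Given $\widetilde S$, the function $g$ is independent of $(z_i,o_i,\xi_i)_i$. We may thus replace it by $m=\mathbb E[g\mid\widetilde S]$, which gives

$$
F'(s)=\mathbb E[\psi(X)Z],\qquad Z=\sum_i\frac{2\xi_i}{\eta}(2o_i-1)m(z_i).
$$

**Step 3: Bounding the derivative.** Let $M$ be the maximum of $\|m\|^2$ over $s$ and $\widetilde S$. It is attained by continuity. We have $|m|\le1$, and $\cosh(xv)-1\le x^2\cosh v$ for $|x|\le1$. Hence

$$
\mathbb E[e^{-Z}\mid\widetilde S]=\big(1+\eta\,\mathbb E_\mu[\cosh(2m/\eta)-1]\big)^N\le e^\Lambda,
\qquad\Lambda=N\eta\cosh(2/\eta)M .
$$

Jensen's inequality under the probability measure with density $\psi(X)/F(s)$ gives

$$
y'(s)=\frac{\mathbb E[-\psi(X)Z]}{F(s)}\le\log\frac{\mathbb E e^{-Z}}{F(s)}\le y(s)+\Lambda .
$$

Integrating, $t\le y(1)\le et/8+(e-1)\Lambda$. Thus $\Lambda\ge t/3$, which means $M\ge\gamma$.

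Let $\nu'$ be the posterior at which $M$ is attained. Every label in $\widetilde S$ has conditional probability in $[\eta/2,1]$. Therefore $\nu'\le(2/\eta)^N\nu_0\le B\nu$. ∎

**Lower bound in Theorem 3.** For every prior $\nu$ on $\mathcal F_\sigma$, Lemma 4 and Jensen's inequality give

$$
\mathbb E_{g,g'\sim\nu}e^{n\langle g,g'\rangle}\ge B^{-2}\,\mathbb E_{g,g'\sim\nu'}e^{n\langle g,g'\rangle}\ge B^{-2}e^{n\gamma}.
$$

Both $t$ and $\log B$ are $O_\eta(N)$. Consequently,

$$
n_\delta(\mathcal G)\le\frac{t+2\log B}{\gamma}=O_\eta(N^2/t).\qquad∎
$$

### D.3 Proof of Theorem 4

Apply Lemma 4 with $N=N_\delta(\mathcal G)$. Its conclusion implies $\gamma\le1$. Let $\mathcal W=\{w:|w|\le1,\ \|w\|^2\le\gamma\}$.

**Step 1: Choosing the tests.** Given a prior $\nu$ on $\mathcal F_\sigma$, let $m=\mathbb E_{\nu'}g$ and $w=\sqrt\gamma\,m/\|m\|\in\mathcal W$. Under $\nu'$, the variable $\langle w,g\rangle$ is at most 1 and has mean at least $\gamma$. Hence

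$$
\nu\big(\langle w,g\rangle\ge\gamma/2\big)\ge\gamma/(2B).
$$

Take a finite $\gamma/4$-net of $\mathcal F_\sigma$, contained in $\mathcal F_\sigma$. On this net, the payoff $\mathbf 1\{\langle w,g\rangle\ge\gamma/2\}$ takes only finitely many patterns as $w$ varies. The finite minimax theorem and the net property give a distribution $q$ on $\mathcal W$ such that

$$
q\big(\langle w,g\rangle\ge\gamma/4\big)\ge\gamma/(2B)\qquad\text{for every }g\in\mathcal F_\sigma .
$$

Set $u=t+\log(2B/\gamma)$ and $\lambda=16u/\gamma$. Then $\mathbb E_{w\sim q}e^{\lambda\langle w,g\rangle}\ge e^{-u}e^{4u}$, which is condition (a) of Lemma 3.

**Step 2: Choosing the sample size.** Run Algorithm 2 with $N'=\lceil64\lambda\rceil$ comparisons. The centered variable $w(z)o-\langle w,p_r\rangle$ is bounded by 2 and has variance at most $\gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_r\cosh(2\lambda\widehat e_r(w))\le e^{4\lambda^2\gamma/N'}\le e^u .
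$$

This is condition (b). Finally, $u=O_\eta(N)$ and $1/\gamma=O_\eta(N/t)$, so $N'=O_\eta(N^2/t)$. ∎

## E Proofs of the Propositions

For a prior, let $\Sigma=\mathbb E[g\otimes g]$, viewed as an operator on $L_2(\mu)$. By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$
\mathbb Ee^{n\langle g,g'\rangle}\ge1+\frac{n^2}2\|\Sigma\|_F^2,
\qquad
\mathbb E\|g\|^2\le\sqrt{|\mathcal Z|}\,\|\Sigma\|_F . \tag{7}
$$

### E.1 Proof of Proposition 1

Point masses give $\mathcal E_{\mathcal F}(n)\le n\omega^2$, which proves the lower bound.

For the upper bound, refine the cover to a partition with at most $\mathcal N$ cells. Two independent draws lie in the same cell with probability at least $1/\mathcal N$. In that case,

$$
\langle g,g'\rangle=\tfrac12\big(\|g\|^2+\|g'\|^2-\|g-g'\|^2\big)\ge\omega^2/2 .
$$

Thus $\mathcal E_{\mathcal F}(n)\ge n\omega^2/2-\log\mathcal N$. ∎

### E.2 Proof of Proposition 2

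The gain under $r$ is $\mathbb E_\mu[\operatorname{logit}p_r]$.

**Upper bound.** Let $w=\operatorname{logit}'(p_{r^\star})$, so that $\|w\|\le5$. By Taylor's theorem, every $g\in\mathcal F(r^\star,\pi_{\rm tar})$ satisfies $\epsilon\le|\langle w,g\rangle|+C\|g\|^2$ for an absolute constant $C$. Averaging over any prior gives

$$
\epsilon\le5\|\Sigma\|_F^{1/2}+C\sqrt d\,\|\Sigma\|_F .
$$

Hence $\|\Sigma\|_F=\Omega(\min\{\epsilon^2,\epsilon/\sqrt d\})$, and (7) gives the upper bound.

**Lower bound.** Lowering all $d$ rewards by $2\epsilon$ gives an alternative with $\|g\|\le\epsilon/2$. Thus $n_\delta(r^\star)=\Omega(1/\epsilon^2)$.

Next, split the trajectories of reward $1/4$ into $d/4$ pairs. On each pair, perturb the preference probabilities by $\pm(\alpha,-\alpha)$, with independent fair signs. The logit has negative second derivative at $\Phi(-1/4)<1/2$. For small $\alpha$, the gain therefore falls by at least $c\alpha^2$, where $c>0$ is absolute.

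Taking $\alpha^2=2\epsilon/c$ gives a prior on alternatives. Its overlap is $2\alpha^2/d$ times a sum of $d/4$ independent signs. Therefore $\mathcal E_{\mathcal F}(n)\le n^2\alpha^4/(2d)$, and $n_\delta(r^\star)=\Omega(\sqrt d/\epsilon)$. ∎

### E.3 Proof of Proposition 3

Let $\mathcal P_0,\mathcal P_1$ be two sets of functions from a finite set $\mathcal X$ to $[0.4,0.6]$. Build a one-state, one-step MDP with actions $\{0,\star\}\cup\mathcal X$. For each $b\in\{0,1\}$ and $p\in\mathcal P_b$, include the reward

$$
r(0)=\tfrac12,\qquad r(\star)=b,\qquad r(x)=\tfrac12+\operatorname{logit}p(x).
$$

The data compare action 0 with a uniform element of $\mathcal X$. Let $\Pi=\{0,\star\}$, and require competing with both policies to accuracy $1/4$.

Learning is then equivalent to identifying $b$. A map $\sigma$ that ever picks the wrong policy has $0\in\mathcal F_\sigma$ and an infinite coefficient. The correct map has $\mathcal F_\sigma=\pm(\mathcal P_1-\mathcal P_0)$.

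**Case (a).** Let $\mathcal X$ consist of two copies of $\{\pm1\}^k$. For each parity function $\chi$, put into $\mathcal P_b$ the function that equals

$$
\tfrac12+\frac{\chi}{10}\ \text{ on the first copy},\qquad
\tfrac12+\frac{(-1)^b\chi}{10\sqrt k}\ \text{ on the second}.
$$

By Hoeffding's inequality and a union bound, $O(k)$ comparisons identify $\chi$ from the first copy. Another $O(k)$ comparisons identify $b$ from the second.

The $2^k$ differences that share a parity are orthogonal and have squared norm $1/(50k)$. The uniform prior on them gives

$$
\mathcal E_{\mathcal F_\sigma}(k^2)\le\log(1+2^{-k}e^{k/50})<t .
$$

Hence $n_\delta(\mathcal G)\ge k^2$.

**Case (b).** We use the classical moment-matching construction. Let $\mathcal X=[d]$ and $v_i=0.4+i/(5k)$ for $0\le i\le k$. Let $\mathcal P_b$ consist of all functions with values in $\{v_i:i\equiv b\pmod2\}$. Every difference has $\|g\|\ge1/(5k)$, so (7) gives $n_\delta(\mathcal G)=O_k(\sqrt d)$.

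For the lower bound, draw the index $i$ independently at each point of $\mathcal X$ from $\mathrm{Bin}(k,1/2)$ conditioned on parity $b$. We have $\sum_i(-1)^i\binom kif(i)=0$ for every polynomial $f$ of degree less than $k$. The two priors therefore give the same law to the labels unless some point is queried at least $k$ times.

This event has probability at most $N^k/d^{k-1}$. A $\delta$-correct learner needs total variation distance at least $1-2\delta\ge1/3$ between the two dataset distributions. Hence $N_\delta(\mathcal G)=\Omega(d^{1-1/k})$. ∎
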